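# The Exact Last-Iterate Rates of Optimistic Gradient Descent–Ascent in One-Qubit Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Su, Vlatakis-Gkaragkounis and Xiong constructed a zero-sum game with one qubit per player on which optimistic gradient descent–ascent (OGDA) has last-iterate distance to equilibrium $\Theta(1/t)$ and duality gap $\Theta(1/t^3)$. We determine how far these lower bounds can be improved in the same setting: one qubit per player, normalized payoffs, and a fixed step size $0<\eta\le1/8$.

First, adding an arbitrarily weak local field to their game slows OGDA, from the maximally mixed state, to distance $\Theta(1/\sqrt t)$ and gap $\Theta(1/t^2)$. Second, no one-qubit game is slower. The bounds $O(1/\sqrt t)$ and $O(1/t^2)$ always hold, with constants that depend on the game and step size but not on the initial state. Finally, the list of rates is complete: every run is geometric, or has their pair of rates, or has the new pair. All runs of a one-qubit game are geometric exactly when it has a strictly complementary equilibrium.

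## 1 Introduction

In a quantum zero-sum game, two players choose density matrices and a measurement of their product state decides the payoff. With one qubit each, the strategy sets are Bloch balls. This is the smallest case in which the strategy sets are curved, and curvature already destroys the geometric convergence that OGDA has in classical matrix games. We describe all the rates that can take its place.

### 1.1 Prior works and a motivating question

Vasconcelos et al. [VVM+25] obtained an $O(1/t)$ gap for averaged optimistic iterates in quantum games. For the last iterate of OGDA, Cai, Oikonomou and Zheng [COZ22] proved an $O(1/\sqrt t)$ gap on arbitrary convex sets. Wei et al. [WLZL21] proved geometric convergence for each bilinear game on polytopes, and gave a curved domain on which it fails. Su, Vlatakis-Gkaragkounis and Xiong [SVX25] proved geometric convergence for quantum games with a full-rank equilibrium. For other games they obtained a Hölder error bound with an unspecified exponent.

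The closest work is [SVX26], by the same authors, which gives two one-qubit lower bounds for OGDA. In one game, the run from the maximally mixed state has distance $\Theta(1/t)$ and gap $\Theta(1/t^3)$. In the other, initial states chosen according to $\varepsilon$ require $\Omega(1/\varepsilon)$ iterations to reach distance $\varepsilon$, and $\Omega(1/\sqrt\varepsilon)$ iterations to reach gap $\varepsilon$.

In semidefinite programming, ADMM and the primal–dual hybrid gradient method are locally geometric when their limit is strictly complementary [KJY25, Jia26]. Kang and Yang [KY26] study the second-order dynamics of ADMM near degenerate solutions. These results leave the following question open.

> *How slowly can OGDA converge on a fixed one-qubit game, which rates can occur, and what property of the game selects the rate?*

### 1.2 Our contributions

All results concern one qubit per player, an observable with $\|U\|_{\rm op}\le1$, and the two-projection form of OGDA with fixed $0<\eta\le1/8$. Constants may depend on $U$ and $\eta$.

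**A slower game.** For each $\gamma\in(0,1)$ we give a game with a unique equilibrium $\Psi^*$ on which the run from the maximally mixed state satisfies
$$
\operatorname{dist}_F(\Psi_t,\Psi^*)\sim\frac{2\sqrt\gamma}{(1-\gamma)\sqrt{\eta t}},\qquad G(\Psi_t)=\Theta(t^{-2}).
$$
From this start, the iteration lower bounds of [SVX26] rise from $\varepsilon^{-1}$ to $\varepsilon^{-2}$ for the distance, and from $\varepsilon^{-1/3}$ to $\varepsilon^{-1/2}$ for the gap (Corollary 3.2). Both new exponents are optimal for one qubit, even if the initial state may depend on $\varepsilon$ (Corollary 5.2).

**A classification of all one-qubit games.** Call a player *degenerate* at an equilibrium if their state is pure and their slack matrix is zero. The *defect* of a game is the minimum number of degenerate players over its equilibria. Thus defect zero means that some equilibrium is strictly complementary.

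A game of defect zero is *delayed* if two conditions hold. Its Pauli correlation matrix $(\operatorname{Tr}[U(\sigma_i\otimes\sigma_j)])_{i,j=1}^3$ is singular, and some player with a unique optimal strategy is degenerate at some equilibrium.

Theorems 3.1, 4.1 and 5.1 give the following exact orders for the pair (distance, gap).

| Game | Each fixed run | Supremum over initial states |
|---|---|---|
| Defect 0, not delayed | geometric | geometric |
| Defect 0, delayed | geometric | $(t^{-1},\,t^{-2})$ |
| Defect 1 | geometric or $(t^{-1/2},\,t^{-2})$ | $(t^{-1/2},\,t^{-2})$ |
| Defect 2 | geometric or $(t^{-1},\,t^{-3})$ | $(t^{-1},\,t^{-3})$ |

The two games of [SVX26] lie in the second and fourth rows. The slowest games have only *one* degenerate player. We also decide which alternative occurs from the maximally mixed state. That run is always polynomial for defect two, and it is polynomial for defect one exactly under an explicit linear-algebraic condition.

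### 1.3 Our techniques

**Comparison with nearly stationary points.** The projection is not differentiable at a degenerate equilibrium, so the updates cannot simply be linearized. We instead combine the energy inequality of [WLZL21] with the monotone residual of [COZ22]. The residual must halve in bounded time whenever a much more nearly stationary point lies close by. This splits a run into a geometric phase and a slow phase.

**One degenerate player gives a cubic drift.** When both players are degenerate, the drift toward equilibrium is quadratic in the error. A positive slack holds one player close to equilibrium and so weakens the feedback to the other. The drift then becomes cubic. The resulting scalar recurrence is familiar from alternating projections between tangent sets; see [BLY14].

### 1.4 AI disclosure

This paper was written by an AI model. The results are proved analytically, and no numerical experiments were run.

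## 2 Preliminaries and Notations

### 2.1 Games in Bloch coordinates

Alice minimizes and Bob maximizes $f(\alpha,\beta)=\operatorname{Tr}[U(\alpha\otimes\beta)]$ over qubit states. The gap of $\Psi=(\alpha,\beta)$ is $G(\Psi)=\max_{\beta'}f(\alpha,\beta')-\min_{\alpha'}f(\alpha',\beta)$. We write $\mathcal Z^*$ for the equilibrium set and $\operatorname{dist}_F$ for Frobenius distance.

Let $\sigma=(X,Y,Z)$ be the Pauli matrices. Write $\alpha=(I+x\cdot\sigma)/2$ and $\beta=(I+y\cdot\sigma)/2$, with $x,y$ in the unit ball $\mathbb B\subset\mathbb R^3$. Absorb the step size into the payoff:
$$
\varphi(x,y):=2\eta f(\alpha,\beta)=\text{const}+\langle a,x\rangle+\langle b,y\rangle+x^\top My .
$$
Since $|\varphi|\le1/4$, averaging over sign changes of $x$ and $y$ gives $|a|,|b|,\|M\|\le1/4$. The matrix $M$ is a positive multiple of the correlation matrix. For $z=(x,y)$ put
$$
F(z)=(F_A(z),F_B(z))=(a+My,\,-b-M^\top x),\qquad g(z)=\max_{w\in\mathbb B^2}\langle F(z),z-w\rangle .
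$$
Then $g=2\eta G$, and Euclidean distance is $\sqrt2$ times Frobenius distance. The linear part $K$ of $F$ is skew-symmetric, with $\|K\|\le1/4$.

Frobenius projection onto qubit states is Euclidean projection of Bloch vectors [SVX26, §3]. With $\Pi$ the projection onto $\mathbb B^2$, OGDA with step size $\eta$ is therefore
$$
z_{t+1}=\Pi(\hat z_t-F(z_t)),\qquad \hat z_{t+1}=\Pi(\hat z_t-F(z_{t+1})),\qquad \hat z_0=z_0. \tag{2.1}
$$
The played pair $\Psi_t$ corresponds to $z_t$. The maximally mixed start is $z_0=0$, and it gives $|y_1|=|b|<1$.

A run is *geometric* if its distance to $\mathcal Z^*$, and hence its gap, is at most $C\rho^t$ for some $C$ and $\rho<1$. Let $d_{\max}(t)$ and $G_{\max}(t)$ be the suprema of $\operatorname{dist}_F(\Psi_t,\mathcal Z^*)$ and $G(\Psi_t)$ over initial states.

In proofs, $O(\cdot)$, $\lesssim$, $\asymp$ and "$t$ large" involve constants depending only on $U$ and $\eta$, unless stated otherwise. Rates asserted for a single run may also depend on that run. We use the elementary fact that a bounded nonnegative sequence with $c_t-c_{t+1}\gtrsim c_{t+1}^2$ is $O(1/t)$.

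### 2.2 Equilibria and the defect

A point $z^*$ is an equilibrium exactly when $F(z^*)=-(\lambda_*x^*,\mu_*y^*)$, where the multipliers $\lambda_*,\mu_*$ are nonnegative and vanish for a player in the open ball. Alice's slack matrix is $\lambda_*(I-x^*\cdot\sigma)/(2\eta)$. She is therefore degenerate exactly when $|x^*|=1$ and $\lambda_*=0$.

If $|x^*|=1$ and $x\in\mathbb B$, then $1-\langle x^*,x\rangle\ge|x-x^*|^2/2$, with equality when $|x|=1$. Consequently,
$$
g(z)\ge\langle F(z^*),z-z^*\rangle\ge\tfrac12\lambda_*|x-x^*|^2+\tfrac12\mu_*|y-y^*|^2. \tag{2.2}
$$
For pure equilibrium states, let $e=-x^*$ and $e'=-y^*$ denote the inward normals.

**Lemma 2.1 (Games of positive defect).** *A game of positive defect has a unique equilibrium, and both of its states are pure. After exchanging the players if necessary, the following hold.*

1. *For defect one, $\lambda_*=0<\mu_*$, and $Mu_B=e$ for some $u_B\perp e'$.*
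2. *For defect two, $\lambda_*=\mu_*=0$. The equations $Mu_B=e$ and $M^\top u_A=-e'$ are solvable, and all solutions satisfy $u_B\perp e'$ and $u_A\perp e$.*

*Proof.* The set $\mathcal Z^*$ is the product of the two convex sets of optimal strategies. Take $z^*$ in its relative interior. Pure states are extreme points, so a player who is pure at $z^*$ has a unique optimal strategy. Some player, say Alice, is degenerate at $z^*$. She is then indifferent among all her states against $y^*$.

Suppose $\mu_*>0$. Then Bob is pure and $z^*$ is unique. If $e\notin M(e'^\perp)$, choose $\xi\perp M(e'^\perp)$ with $\langle\xi,e\rangle>0$. The vector $M^\top\xi$ is parallel to $y^*$, so $(x^*+\epsilon\xi,y^*)$ is an equilibrium for small $\epsilon>0$. This contradiction gives the first case.

Suppose $\mu_*=0$. The same argument with $\xi\in\ker M^\top$ shows that $Mu_B=e$ is solvable. For any solution and any $\epsilon>0$, the pair $(x^*,y^*+\epsilon u_B)$ would be a strictly complementary equilibrium if $|y^*+\epsilon u_B|<1$. Hence $|y^*|=1$ and $\langle u_B,e'\rangle\le0$.

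Bob is thus degenerate too. By symmetry, $M^\top u_A=-e'$ is solvable and every solution has $\langle u_A,e\rangle\le0$. Since $\langle u_A,e\rangle=u_A^\top Mu_B=-\langle u_B,e'\rangle$, both inner products vanish. ∎

### 2.3 Optimistic updates

For $t\ge1$, the auxiliary projection defines a normal vector at $\hat z_t$:
$$
n_t=\hat z_{t-1}-F(z_t)-\hat z_t=(\lambda_t\hat x_t,\mu_t\hat y_t).
$$
Here $0\le\lambda_t\le|F_A(z_t)|$, and $\lambda_t=0$ unless $|\hat x_t|=1$. The same holds for $\mu_t$ and Bob. Define
$$
r_t=F(\hat z_t)+n_t,\qquad o_t=z_t-\hat z_t,\qquad v_t^2=|r_t|^2+\tfrac14|o_t|^2,
$$
$$
E_t(w)=|\hat z_t-w|^2+\tfrac14|o_t|^2,\qquad D_t^2=\min_{w\in\mathcal Z^*}E_t(w).
$$
We call $v_t$ the *residual*. The next lemma adapts [WLZL21, Lemma 1] and the potential of [COZ22]. We include the proof for the form needed here.

**Lemma 2.2 (Energy and residual).** *For every $w\in\mathbb B^2$ and $t\ge0$,*
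$$
E_t(w)-E_{t+1}(w)\ge\tfrac14v_{t+1}^2+2\langle F(w),z_{t+1}-w\rangle+2\langle n_{t+1},\hat z_{t+1}-w\rangle, \tag{2.3}
$$
*and the last term is nonnegative. Moreover, $v_{t+1}\le v_t$ for $t\ge1$.*

*Proof.* Put $o=o_{t+1}$, $p=\hat z_t-z_{t+1}$ and $d=p+o$. Then $d=F(z_{t+1})+n_{t+1}=r_{t+1}+Ko$. The vector $n'=p-F(z_t)$ is normal at $z_{t+1}$, so $\langle n',o\rangle\ge0$. Expanding the square gives
$$
\begin{aligned}
|\hat z_t-w|^2-|\hat z_{t+1}-w|^2\ge{}&|p|^2+|o|^2-2\langle K(z_{t+1}-z_t),o\rangle\\
&+2\langle F(z_{t+1}),z_{t+1}-w\rangle+2\langle n_{t+1},\hat z_{t+1}-w\rangle .
\end{aligned}
$$
Projection is nonexpansive, so $|o|\le|z_{t+1}-z_t|/4$. Therefore
$$
2\langle K(z_{t+1}-z_t),o\rangle\le\tfrac18|z_{t+1}-z_t|^2\le\tfrac14(|p|^2+|o_t|^2).
$$
Now (2.3) follows from skew-symmetry and $v_{t+1}^2\le3(|p|^2+|o|^2)$.

For the second claim, let $c=r_t-d$. Add the normal inequalities $\langle n_t,d-o\rangle\ge0$, $-\langle n_{t+1},d\rangle\ge0$ and $\langle n',o\rangle\ge0$ to the identity $\langle Kd,d\rangle=0$. This gives $\langle c+Ko,d\rangle\ge\langle c+o+Ko_t,o\rangle$. Hence
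$$
\begin{aligned}
|r_t|^2-|r_{t+1}|^2&=2\langle c+Ko,d\rangle+|c|^2-|Ko|^2\\
&\ge|c+o|^2+|o|^2+2\langle Ko_t,o\rangle-|Ko|^2\ge\tfrac14(|o|^2-|o_t|^2).\qquad∎
\end{aligned}
$$

The definitions and the identity $\hat z_{t-1}-\hat z_t=r_t+Ko_t$ give, for $t\ge1$,
$$
\begin{gathered}
|o_t|\le2v_t,\qquad|\hat z_t-\hat z_{t-1}|\le2v_t,\qquad g(\hat z_t)+g(z_t)\lesssim v_t,\\
D_t-D_{t+1}\le3v_t,\qquad D_t-3v_t\le\operatorname{dist}(z_t,\mathcal Z^*)\le3D_t .
\end{gathered} \tag{2.4}
$$
By (2.2) and (2.3), $E_t(w)$ is nonincreasing for each equilibrium $w$, and
$$
D_t^2-D_{t+1}^2\ge v_{t+1}^2/4. \tag{2.5}
$$
Thus $v_t\lesssim t^{-1/2}$. Since $g$ is continuous and vanishes only on $\mathcal Z^*$, compactness shows that $D_t\to0$ uniformly over initial states.

After time $t$, the auxiliary iterates stay within $D_t$ of the equilibrium nearest to $\hat z_t$. They therefore converge to an equilibrium $z_\infty$, and $|\hat z_t-z_\infty|\le2D_t$.

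### 2.4 Comparison with nearly stationary points

Call $w\in\mathbb B^2$ *$\delta$-stationary* if $|F(w)+n|\le\delta$ for some normal vector $n$ at $w$. Then $\langle F(w),z-w\rangle\ge-\delta|z-w|$ for all $z\in\mathbb B^2$.

**Lemma 2.3 (Comparison).** *For every $R>0$ there is an integer $T$ with the following property. If $t\ge1$ and a $\delta$-stationary point $w$ satisfies $|\hat z_t-w|\le R(v_t+\delta)$, then $v_{t+T}\le\max\{v_t/2,\,T^2\delta\}$.*

*Proof.* By monotonicity we may assume $\delta\le v_t/T^2$. Then $E_t(w)\le(4R^2+1)v_t^2$. By (2.4), $|z_s-w|\le2(R+T+1)v_t$ for $t<s\le t+T$. Summing (2.3) gives
$$
\tfrac T4v_{t+T}^2\le E_t(w)+4T\delta(R+T+1)v_t\le(4R^2+4R+9)v_t^2 .
$$
Take $T\ge16(4R^2+4R+9)$. ∎

**Lemma 2.4 (Two phases).** *Let $k\ge2$. Suppose that, in every run and for all large $t$, an $O(D_t^k)$-stationary point lies within $O(v_t+D_t^k)$ of $\hat z_t$. Then there is $\rho<1$ such that every run has a time $t_1\le\infty$ with*
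$$
v_t\lesssim\rho^t\quad(t\le t_1),\qquad v_t+(D_t-D_{t+1})\lesssim D_t^k\quad(t\ge t_1).
$$
*Either $D_t$ decays geometrically, or $t_1<\infty$ and $D_t\ge c\,t^{-1/(k-1)}$ for a run-dependent $c>0$. In the latter case we call the run slow.*

*Proof.* Lemma 2.3 gives constants $T,C,t_0$ with $v_{t+T}\le\max\{v_t/2,CD_t^k\}$ for $t\ge t_0$. Enlarge $t_0$ so that $6TCD_t^{k-1}\le1-2^{-1/k}$ for $t\ge t_0$. Let $t_1$ be the first $t\ge t_0$ with $v_t\le2CD_t^k$. Before $t_1$, the residual halves every $T$ steps.

Suppose $t\ge t_0$ and $v_t\le2CD_t^k$. Then (2.4) gives $D_{t+T}^k\ge D_t^k/2$, so $v_{t+T}\le CD_t^k\le2CD_{t+T}^k$. By induction and monotonicity, $v_t\le4CD_t^k$ for all $t\ge t_1$. The bound on $D_t-D_{t+1}$ follows from (2.4).

If $t_1=\infty$, then $D_t\le3\sum_{s\ge t}v_s$ decays geometrically. If $D_{t_1}=0$, the run has terminated. Otherwise $D_t$ stays positive and the increments of $D_t^{1-k}$ are bounded. ∎

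**Lemma 2.5 (Gap at pure iterates).** *There is $C$ such that, if $t\ge2$ and $\min\{\lambda_t,\mu_t\}>Cv_{t-1}$, then $|x_t|=|y_t|=1$ and $g(z_t)\lesssim v_t^2/\min\{\lambda_t,\mu_t\}$.*

*Proof.* By (2.4), the vector projected to obtain $x_t$ is $(1+\lambda_t)\hat x_t+O(v_{t-1})$. For large $C$ it lies outside the ball, so $|x_t|=1$.

Also $F_A(z_t)=-\lambda_tx_t+O(v_t)$. Write this as $-\ell x_t+\tau$ with $\tau\perp x_t$, so that $\ell\ge\lambda_t/2$ and $|\tau|\lesssim v_t$. Alice's contribution to $g(z_t)$ is $\sqrt{\ell^2+|\tau|^2}-\ell\le|\tau|^2/(2\ell)$. The argument for Bob is identical. ∎

## 3 The Optimal Lower Bound: Games of Defect One

### 3.1 Game construction

For $0<\gamma<1$, let
$$
U_\gamma=\frac{1-\gamma}{4}\big((I-Z)\otimes X-X\otimes(I-Z)\big)+\gamma\,I\otimes Z. \tag{3.1}
$$
This is a convex combination of the observable $U_{\rm G}^{\rm mix}$ of [SVX26] and a field on Bob's qubit, so $\|U_\gamma\|_{\rm op}\le1$. With $h=\eta(1-\gamma)/2$ and superscripts denoting coordinates,
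$$
\varphi(x,y)=h\big((1-x^{(3)})y^{(1)}-x^{(1)}(1-y^{(3)})\big)+2\eta\gamma\,y^{(3)} .
$$

The pair $x^*=y^*=(0,0,1)$ is an equilibrium with $\lambda_*=0$ and $\mu_*=2\eta\gamma$. By (2.2), $y^*$ is Bob's only optimal strategy. It is a best response to $x$ only if the coefficient of $y^{(1)}$ vanishes, which forces $x=x^*$. So the equilibrium is unique and the defect is one.

### 3.2 Why the construction delays convergence

The following picture is informal. Suppose Alice is pure and tilted by a small angle $\theta$. Her state pulls Bob sideways with strength about $h\theta^2/2$. His field resists this pull, and he settles at angle $h\theta^2/(2\mu_*)$.

Bob's tilt supplies Alice's multiplier, which is about $h^2\theta^2/(2\mu_*)$. Each projection shrinks her angle by this relative amount. Thus $\theta$ falls by order $\theta^3$ per round, which suggests $\theta\asymp t^{-1/2}$.

### 3.3 Proof of lower bounds

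We prove this behavior for every game of defect one. Label the players as in Lemma 2.1. Put $L=M(I-y^*y^{*\top})$, let $u_B$ be the minimum-norm solution of $Lu_B=e$, and set
$$
\kappa=\mu_*|u_B|^2 .
$$

**Theorem 3.1 (Defect one).** *For a one-qubit game of defect one and $0<\eta\le1/8$, the following hold.*

1. *Every run is either geometric or satisfies*
$$
\operatorname{dist}_F(\Psi_t,\Psi^*)\sim\sqrt{\kappa/(2t)},\qquad G(\Psi_t)=\Theta(t^{-2}).
$$
2. *The run from the maximally mixed state is of the second kind exactly when $y^*\in\operatorname{ran}M^\top$.*
3. *$d_{\max}(t)=\Theta(t^{-1/2})$ and $G_{\max}(t)=\Theta(t^{-2})$.*

*Proof.* Let $N=\ker L^\top$. This space is nonzero because $\operatorname{rank}L\le2$, and it is orthogonal to $e\in\operatorname{ran}L$. Since $u_B\in\operatorname{ran}L^\top\subseteq e'^\perp$, there is $u_A\in\operatorname{ran}L$ with $L^\top u_A=u_B$. Note that $\langle e,u_A\rangle=|u_B|^2$.

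Write $\xi_t=\hat x_t-x^*$ and $\zeta_t=\hat y_t-y^*$. Let $\theta_t$ be the orthogonal projection of $\xi_t$ onto $N$.

**Step 1: Locate the iterate from its residual.** Take $t$ large, and drop the index from $\xi,\zeta,\theta,D,v$. The definition of $r_t$ gives
$$
M\zeta=\lambda_t(e-\xi)+O(v),\qquad M^\top\xi=\mu_t\zeta+(\mu_*-\mu_t)e'+O(v). \tag{3.2}
$$
Hence $\mu_t=\mu_*+O(D+v)>0$, and $\hat y_t$ is a unit vector. The projection $\zeta^\perp$ of $\zeta$ onto $e'^\perp$ therefore satisfies $\zeta=\zeta^\perp+O(|\zeta|^2)$. From (3.2),
$$
L^\top\xi=\mu_t\zeta^\perp+O(v),\qquad L(\zeta^\perp-\lambda_tu_B)=O(v+\lambda_tD+|\zeta|^2).
$$
The first equation puts $\zeta^\perp$ within $O(v)$ of $\operatorname{ran}L^\top$, on which $L$ is injective. Absorbing $|\zeta|^2\le D|\zeta|$, we obtain
$$
\zeta=\lambda_tu_B+O(v+\lambda_tD),\qquad L^\top\xi=\mu_*\lambda_tu_B+O(v+\lambda_tD). \tag{3.3}
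$$

Pairing the last equation with $u_B$ gives $\langle e,\xi\rangle=\kappa\lambda_t+O(v+\lambda_tD)$. If $\lambda_t>0$, then $\langle e,\xi\rangle=|\xi|^2/2$. If $\lambda_t=0$, then $|\xi|^2/2\le\langle e,\xi\rangle=O(v)$. In both cases,
$$
\lambda_t=|\xi|^2/(2\kappa)+O(v+D^3).
$$
Since $L^\top$ is injective on $N^\perp$, (3.3) also gives $\xi-\theta=\mu_*\lambda_tu_A+O(v+D^3)$. With $\ell=|\theta|^2/(2\kappa)$, we conclude that
$$
(\lambda_t,\xi,\zeta)=(\ell,\ \theta+\mu_*\ell u_A,\ \ell u_B)+O(v+D^3),\qquad D^2=|\theta|^2+O(D^4+v^2). \tag{3.4}
$$

**Step 2: Construct a comparison point.** Put $\tilde\xi=\theta+\mu_*\ell u_A$ and $\tilde\zeta=\ell u_B$. Then
$$
|x^*+\tilde\xi|^2=1-2\kappa\ell+|\theta|^2+O(D^4)=1+O(D^4),\qquad |y^*+\tilde\zeta|^2=1+O(D^4).
$$
Normalize these two vectors to obtain a pure pair $w$. By (3.4), $|\hat z_t-w|\lesssim v+D^3$.

Use the normal vector at $w$ with multipliers $\ell$ and $\mu'=\mu_*-\langle Me',\tilde\xi\rangle>0$. Up to $O(D^4)$, its sum with $F(w)$ is
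$$
\big(\ell\tilde\xi,\ (\mu'-\mu_*)\ell u_B\big)=O(D^3).
$$
So Lemma 2.4 applies with $k=3$.

**Step 3: Bound both errors uniformly.** For large $t$, (3.4) gives $D_t^2\lesssim|y_t-y^*|+v_t$. By (2.2) and (2.3),
$$
D_{t-1}^2-D_t^2\ge v_t^2/4+\mu_*|y_t-y^*|^2\gtrsim D_t^4 .
$$
Hence $D_t^2\lesssim1/t$.

For $t\le t_1$, we have $g(z_t)\lesssim v_t\lesssim\rho^t$. For large $t>t_1$ with $D_t>0$, Lemma 2.4 and (3.4) give
$$
v_{t-1}\lesssim D_t^3,\qquad\lambda_t\asymp D_t^2,\qquad\mu_t\asymp1,\qquad|y_t-y^*|\asymp D_t^2 .
$$
Lemma 2.5 and (2.2) then show that the played states are pure and that
$$
g(z_t)\asymp D_t^4. \tag{3.5}
$$
This proves the upper bounds in part 3.

**Step 4: Derive the cubic recurrence.** Let $m$ be the projection of $Me'$ onto $N$, and put $s_t=1-\langle y^*,y_t\rangle\ge0$. Projecting Alice's auxiliary update onto $N$ gives the exact identity
$$
(1+\lambda_{t+1})\theta_{t+1}=\theta_t-s_{t+1}m\qquad(t\ge0). \tag{3.6}
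$$
On a slow run, eventually $s_t=|y_t-y^*|^2/2=O(D_t^4)$, and $|\theta_t|\sim D_t\sim|z_t-z^*|$. By (3.4) and (3.6),
$$
|\theta_{t+1}|=|\theta_t|-\frac{|\theta_t|^3}{2\kappa}+O(|\theta_t|^4).
$$
The increments of $|\theta_t|^{-2}$ therefore tend to $1/\kappa$, so $|\theta_t|^2\sim\kappa/t$. Together with (3.5), this proves part 1.

**Step 5: Identify slow runs.** On a run that is not slow, $\lambda_t\le|F_A(z_t)|\lesssim D_t$ is summable. The products $\pi_t=\prod_{j=1}^t(1+\lambda_j)$ are then bounded, so $\pi_t\theta_t\to0$. Unrolling (3.6) gives
$$
\theta_0=\Big(\sum_{t\ge1}\pi_{t-1}s_t\Big)m. \tag{3.7}
$$
Thus every start whose $\theta_0$ is not a nonnegative multiple of $m$ is slow. Such starts exist because $N\ne\{0\}$, which completes part 3.

The maximally mixed start has $\theta_0=0$ and $s_1>0$. If $m\ne0$, then (3.7) fails and the run is slow. If $m=0$, then $\theta_t\equiv0$ and the run is not slow.

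Finally, $m=0$ means $Me'\in M(e'^\perp)$. This holds exactly when $\ker M\not\subseteq e'^\perp$, that is, when $y^*\notin\operatorname{ran}M^\top$. ∎

**Corollary 3.2 (Iteration complexity from the maximally mixed start).** *For $0<\gamma<1$ and $0<\eta\le1/8$, OGDA on $U_\gamma$ from the maximally mixed state satisfies*
$$
\operatorname{dist}_F(\Psi_t,\Psi^*)\sim\frac{2\sqrt\gamma}{(1-\gamma)\sqrt{\eta t}},\qquad G(\Psi_t)=\Theta(t^{-2}).
$$
*It first reaches distance $\varepsilon$ after $\Theta(\varepsilon^{-2})$ iterations, and gap $\varepsilon$ after $\Theta(\varepsilon^{-1/2})$ iterations.*

*Proof.* Here $My=h(y^{(3)},0,-y^{(1)})$. Thus $y^*\in\operatorname{ran}M^\top$, $u_B=(1/h,0,0)$ and $\kappa=8\gamma/(\eta(1-\gamma)^2)$. Theorem 3.1 gives the rates.

Before projection, each of Alice's updates adds $h(1-y^{(3)})\ge0$ to her first coordinate. Both additions in the first round are positive. Hence no played iterate equals $z^*$, and the rates determine the first hitting times as $\varepsilon\to0$. ∎

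## 4 Games of Defect Two

The rates found in [SVX26] for one symmetric game hold for every game with two degenerate players.

**Theorem 4.1 (Defect two).** *For a one-qubit game of defect two and $0<\eta\le1/8$, every run is either geometric or has distance $\Theta(t^{-1})$ and gap $\Theta(t^{-3})$. The run from the maximally mixed state is always of the second kind. Moreover, $d_{\max}(t)=\Theta(t^{-1})$ and $G_{\max}(t)=\Theta(t^{-3})$.*

*Proof.* Choose the solutions in Lemma 2.1 with $u_A\in\operatorname{ran}M$ and $u_B\in\operatorname{ran}M^\top$. Define $\xi_t,\zeta_t$ as before, and put $p_t=\langle u_A,\xi_t\rangle$ and $q_t=\langle u_B,\zeta_t\rangle$. Since $F(z^*)=0$, we have $\lambda_t,\mu_t\lesssim D_t$. Pairing the auxiliary updates with $u_A$ and $u_B$ gives
$$
\begin{aligned}
(1+\lambda_{t+1})p_{t+1}-p_t&=1-\langle y^*,y_{t+1}\rangle\ge\tfrac12|y_{t+1}-y^*|^2,\\
(1+\mu_{t+1})q_{t+1}-q_t&=1-\langle x^*,x_{t+1}\rangle\ge\tfrac12|x_{t+1}-x^*|^2.
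\end{aligned} \tag{4.1}
$$

**Step 1: Construct a comparison point.** Up to $O(v_t+D_t^2)$, the residual equations read $M\zeta_t=\lambda_te$ and $M^\top\xi_t=-\mu_te'$. Hence
$$
(\xi_t,\zeta_t)=(\theta+\mu_tu_A,\ \theta'+\lambda_tu_B)+O(v_t+D_t^2), \tag{4.2}
$$
where $\theta$ and $\theta'$ are the projections of $\xi_t$ and $\zeta_t$ onto $\ker M^\top$ and $\ker M$.

The two main terms have size $O(D_t)$ and are orthogonal to $x^*$ and $y^*$, respectively. Add them to $x^*$ and $y^*$ and normalize, which moves each vector by $O(D_t^2)$. With multipliers $\lambda_t,\mu_t$, the resulting pair is $O(D_t^2)$-stationary. So Lemma 2.4 applies with $k=2$.

**Step 2: Bound the distance uniformly.** Let $\Delta=D_t-D_{t+1}$. Keeping the last term of (2.3) gives
$$
\tfrac14v_{t+1}^2+\lambda_{t+1}|\xi_{t+1}|^2+\mu_{t+1}|\zeta_{t+1}|^2\le2D_t\Delta .
$$
Since $\lambda_{t+1},\mu_{t+1}\lesssim D_t$, this and (2.4) imply
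$$
\lambda_{t+1}|p_{t+1}|+\mu_{t+1}|q_{t+1}|\lesssim D_t\sqrt\Delta,\qquad|z_{t+1}-z^*|\ge D_t-O(\sqrt\Delta).
$$
Adding the two lines of (4.1), we obtain
$$
(p_{t+1}+q_{t+1})-(p_t+q_t)\ge D_t^2/8-C\Delta
$$
for a constant $C$. Enlarge $C$ so that $V_t=CD_t-p_t-q_t\asymp D_t$. Then $V_t-V_{t+1}\gtrsim V_t^2$, so $D_t\lesssim1/t$. By Lemma 2.4 and (2.4), every slow run has distance $\Theta(1/t)$.

**Step 3: Bound the gap uniformly.** Take $t$ large. We show that $g(z_s)\lesssim t^{-3}$ for $3t\le s\le4t$. This is immediate if $t\le t_1$ or $D_t=0$, so assume otherwise and put $D=D_t$.

On $[t,4t]$ we have $D_{s+1}\ge(1-O(1/t))D_s$. Hence $|z_s-z^*|\asymp D_s\asymp D$ and $v_s\lesssim D^2$ there. By (4.2),
$$
p_s=|u_A|^2\mu_s+O(D^2),\qquad q_s=|u_B|^2\lambda_s+O(D^2). \tag{4.3}
$$
In particular, $p_s,q_s\ge-O(D^2)$. The products of the factors $1+\lambda_s$ and $1+\mu_s$ over this window are bounded. Unrolling (4.1) therefore gives a constant $c>0$ such that, for $t\le i\le j\le4t$,
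$$
p_j\ge c\Big(\max\{p_i,0\}+\sum_{i<s\le j}|y_s-y^*|^2\Big)-O(D^2). \tag{4.4}
$$
The same holds for $q_j$ with $x$ in place of $y$.

Taking $(i,j)=(t,2t)$ shows that $p_{2t}+q_{2t}\gtrsim tD^2$. By symmetry, suppose $q_{2t}\gtrsim tD^2$. Then $q_s\gtrsim tD^2$ throughout $[2t,4t]$, and so $|y_s-y^*|\gtrsim tD^2$ there. Apply (4.4) with $i=2t$, and use (4.3) and $tD\lesssim1$. For a constant $c'>0$, this gives
$$
\min\{\lambda_s,\mu_s\}\ge c't^3D^4-O(D^2)\qquad(3t\le s\le4t).
$$
If $t^3D^2$ exceeds a sufficiently large constant, Lemma 2.5 gives $g(z_s)\lesssim D^4/(t^3D^4)=t^{-3}$. Otherwise $g(z_s)\lesssim v_s\lesssim D^2\lesssim t^{-3}$.

**Step 4: Bound the gap from below.** Let $z=z^*+(\xi,\zeta)$ be feasible, and let $x'$ be the normalization of $x^*+\epsilon u_A$. Since $\langle F(z),z-z^*\rangle=0$, testing with $(x',y^*)$ gives, for small $\epsilon\ge0$,
$$
g(z)\ge-\langle M\zeta,x'-x^*\rangle=\epsilon\langle e',\zeta\rangle+O(\epsilon^2|\zeta|)\ge\tfrac\epsilon2|\zeta|^2-O(\epsilon^2|\zeta|).
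$$
Taking $\epsilon$ to be a small multiple of $|\zeta|$ yields $g(z)\gtrsim|\zeta|^3$. Symmetrically, $g(z)\gtrsim|\xi|^3$. Thus slow runs have gap $\Theta(t^{-3})$.

**Step 5: Treat the maximally mixed start.** Here $p_0=\langle u_A,e\rangle=0$ and $|y_1|<1$. By (4.1), $p_t\prod_{j=1}^t(1+\lambda_j)$ is positive and nondecreasing for $t\ge1$. If $D_t$ decayed geometrically, the product would be bounded while $p_t\to0$, a contradiction. So this run is slow. It also supplies the lower bounds on $d_{\max}$ and $G_{\max}$. ∎

## 5 Games of Defect Zero

A game of defect zero may also have equilibria that are not strictly complementary. The next theorem makes no assumption about which equilibrium a run approaches.

**Theorem 5.1 (Defect zero).** *For a one-qubit game of defect zero and $0<\eta\le1/8$, every run is geometric. If the game is delayed, then $d_{\max}(t)=\Theta(t^{-1})$ and $G_{\max}(t)=\Theta(t^{-2})$. Otherwise both suprema decay geometrically.*

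*Proof.* Let $\bar z=(\bar x,\bar y)$ be strictly complementary, with multipliers $\bar\lambda,\bar\mu$. We use two facts that hold when $|\bar y|<1$, together with their analogues for Alice.

First, Bob's gradient vanishes at $\bar x$. Letting him deviate from $\bar y$ along his gradient at $x$ gives
$$
g(z)\ge(1-|\bar y|)\,|M^\top(x-\bar x)|. \tag{5.1}
$$
Second, let $\mathcal C$ be a convex set containing $\bar y$. Mixing with $\bar y$ with weight $\epsilon/(\epsilon+1-|\bar y|)$ shows that
$$
y\in\mathcal C,\quad|y|\le1+\epsilon\quad\Longrightarrow\quad\operatorname{dist}(y,\mathcal C\cap\mathbb B)\lesssim\epsilon. \tag{5.2}
$$

**Step 1: Treat two states of equal rank.** If both states of $\bar z$ are pure, then $\bar\lambda,\bar\mu>0$. By (2.2) and (2.3), $E_t(\bar z)$ contracts by a fixed factor in each round.

If both have full rank, every feasible point of $\bar z+\ker K$ is an equilibrium. Then (5.1) and (5.2) give $\operatorname{dist}(z,\mathcal Z^*)\lesssim g(z)$, which is the error bound of [SVX25]. Hence $D_t\lesssim v_t$, and (2.5) gives uniform geometric convergence. Neither kind of game is delayed.

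**Step 2: Bound the distance in the remaining case.** Assume from now on that $\bar\lambda>0$ and $|\bar y|<1$. Alice's unique optimal strategy is $x^*=\bar x$. Bob's optimal set is $\mathcal Y=\mathcal C\cap\mathbb B$, where
$$
\mathcal C=\{y:a+My\in\mathbb R_+e\}.
$$
The game is delayed exactly when $M$ is singular and $a+My=0$ for some $y\in\mathcal Y$.

Let $\xi_t=\hat x_t-x^*$, and let $\theta_t$ be its projection onto $N=\ker M^\top\cap e^\perp$. By (2.2) and (5.1), both $\langle e,\xi_t\rangle$ and $|M^\top\xi_t|$ are $O(v_t)$. Also, $a+M\hat y_t=\lambda_t(e-\xi_t)+O(v_t)$.

Hoffman's theorem [Hof52] bounds the distance to a nonempty polyhedron by a constant times the violation of its defining inequalities. Applying it to $\mathcal C$ and using (5.2), we obtain
$$
|\xi_t-\theta_t|\lesssim v_t,\qquad\operatorname{dist}(\hat y_t,\mathcal Y)\lesssim v_t+\lambda_t|\xi_t|,\qquad D_t\lesssim|\xi_t|+v_t. \tag{5.3}
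$$
By (2.2), (2.3) and (5.3), $D_s^2\lesssim E_{s-1}(\bar z)-E_s(\bar z)$. Summing over $s>t$ gives
$$
tD_{2t}^2\lesssim E_t(\bar z)-|z_\infty-\bar z|^2\lesssim D_t .
$$
Thus $(2tD_{2t})^2\lesssim tD_t$. Induction along powers of two, with monotonicity of $D_t$, yields $D_t\lesssim1/t$.

**Step 3: Bound the residual.** Let $\lambda_\infty$ be Alice's multiplier at $z_\infty$. We have $E_s(z_\infty)\asymp D_s^2$, and the same inequalities give
$$
E_{s-1}(z_\infty)-E_s(z_\infty)\gtrsim\lambda_\infty D_s^2. \tag{5.4}
$$
Hence $t\lambda_\infty D_{2t}^2\lesssim D_t^2$. Applying this twice gives $t\lambda_\infty D_{4t}\lesssim D_t$, and so $\lambda_\infty D_t\lesssim t^{-2}$.

Let $y_t'$ be the projection of $\hat y_t$ onto $\mathcal Y$. Both $\lambda_t$ and Alice's multiplier at $(x^*,y_t')$ are at most $\lambda_\infty+O(D_t)$. Pair $y'_t$ with the normalization of $x^*+\theta_t$. This pair is $\delta$-stationary with
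$$
\delta\lesssim D_t^2+\lambda_\infty D_t\lesssim t^{-2}.
$$
By (5.3), it lies within $O(v_t+t^{-2})$ of $\hat z_t$. Lemma 2.3 gives $v_{t+T}\le\max\{v_t/2,O(t^{-2})\}$. Therefore $g(z_t)\lesssim v_t\lesssim t^{-2}$.

**Step 4: Show that each run is geometric.** Constants in this step may depend on the run. If $\lambda_\infty>0$, use (5.4). Otherwise $a+My_\infty=0$, so $\mathcal C$ is a cone with apex $y_\infty$. Put $\zeta_t=\hat y_t-y_\infty$. We claim that $|\zeta_t|\lesssim t^{-2}$.

By (5.3) and Step 3, $|\hat y_t-y_t'|\lesssim t^{-2}$. So we may assume $y_t'\ne y_\infty$. Let $u$ be the unit vector along $y'_t-y_\infty$, so that $y_\infty+\tau u\in\mathcal C$ for all $\tau\ge0$.

If $|y_\infty|<1$, this point lies in $\mathbb B$ for small $\tau$. If $|y_\infty|=1$, then $\langle y_\infty,u\rangle\le0$, so its norm is at most $1+\tau^2/2$. In either case (5.2) provides a fixed $\tau>0$, independent of $t$, and a point $y''\in\mathcal Y$ within $\tau/2$ of $y_\infty+\tau u$.

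The energy $E_s((x^*,y''))$ decreases to $|y''-y_\infty|^2$. Expanding it at $s=t$ gives
$$
t^{-2}\gtrsim E_t(z_\infty)\ge2\langle\zeta_t,y''-y_\infty\rangle\ge\tau|\zeta_t|-O(t^{-2}),
$$
which proves the claim.

Consequently $\lambda_t\le|M(y_t-y_\infty)|\lesssim t^{-2}$ is summable. Since $F_A(z)=M(y-y_\infty)\perp N$, the auxiliary update gives $(1+\lambda_{t+1})\theta_{t+1}=\theta_t$. Because $\theta_t\to0$, this forces $\theta_t\equiv0$. Then $D_t\lesssim v_t$ by (5.3), and (2.5) gives geometric convergence.

**Step 5: Determine the suprema.** If $M$ is invertible, then $N=\{0\}$ and $D_t\lesssim v_t$ uniformly. If Alice's multiplier is positive on all of $\mathcal Y$, it is bounded below by compactness, and (5.4) applies uniformly. Both cases give uniform geometric convergence.

Now suppose the game is delayed, and take $y_0\in\mathcal Y$ with $a+My_0=0$. Then $\bar\lambda e=M(\bar y-y_0)$, so $N=\ker M^\top\ne\{0\}$. Following the idea of the tilted initial states in [SVX26], start Bob at $y_0$ and Alice at the normalization of $x^*+\theta$, with $\theta\in N$ small.

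Then $|F(z_0)|\lesssim|\theta|^2$. Inequality (2.3) with $w=z_0$ gives $v_1^2\lesssim|\theta|^2|z_1-z_0|\lesssim|\theta|^2v_1$. By (2.4), $|z_t-z_0|\lesssim t|\theta|^2$.

Given $t$, choose $|\theta|=c/t$ for a small constant $c>0$. Then $|x_t-x^*|\gtrsim1/t$, and (2.2) at $\bar z$ gives $g(z_t)\gtrsim t^{-2}$. These match the upper bounds of Steps 2 and 3. ∎

**Corollary 5.2 (Optimality for one qubit).** *For every one-qubit game with $\|U\|_{\rm op}\le1$ and every $0<\eta\le1/8$, there is $C=C(U,\eta)$ such that every run satisfies*
$$
\operatorname{dist}_F(\Psi_t,\mathcal Z^*)\le Ct^{-1/2},\qquad G(\Psi_t)\le Ct^{-2}\qquad(t\ge1).
$$
*Neither exponent can be improved over this class of games. All runs of a given game are geometric if and only if it has a strictly complementary equilibrium.*

*Proof.* The defect is zero, one or two. Combine Theorems 3.1, 4.1 and 5.1 with Corollary 3.2. ∎

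## 6 Conclusion and Discussion

For one qubit per player and a fixed step size $0<\eta\le1/8$, the OGDA lower bounds of [SVX26] can be raised to distance $\Theta(t^{-1/2})$ and gap $\Theta(t^{-2})$, and no further. The rate is governed by the number of players for whom strict complementarity cannot be achieved. The entropic method behaves differently: [SVX26] shows that optimistic matrix multiplicative weights can be polynomial even at a unique, strictly complementary equilibrium.

Our constants are not uniform over games, so the results are consistent with the worst-case $t^{-1/2}$ gap rate of [COZ22]. The three alternatives for a single run, and the two upper bounds in Corollary 5.2, do not use the dimension of the ball. They hold for (2.1) on any two Euclidean unit balls when $\|M\|\le1/4$. Larger quantum state spaces are not balls, and the classification makes no claim about them.
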